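# WHEN IS THE UNBIASED ESTIMATOR OF QUADRATIC LOSS ADMISSIBLE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a vector of $p$ independent Poisson counts with mean $\lambda$. Lele (1993) proved that, under squared error, $\sum X_i$ is an admissible estimator of the loss $\|X-\lambda\|^2$ for $p\le2$, and left open the problem of improving on it for $p>2$. We show that no improvement exists in any dimension. More generally, for every nonnegative definite $Q$ we decide whether the unbiased estimator of $(X-\lambda)^TQ(X-\lambda)$ is admissible. It is inadmissible exactly when $Q$ has a principal submatrix with nonpositive off-diagonal entries that cannot be made diagonal by deleting at most three indices. We also prove that the usual squared standard error of a sample mean is an admissible estimator of its squared error in every dimension, provided there are at least two observations and the model contains all finitely supported distributions. These results lead to a complete classification for independent coordinates from any one of the six natural exponential families with quadratic variance function. Finally, the constant loss estimator in Lele's gamma problem is shown to be admissible if and only if $p\le3$.

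*AMS subject classification.* Primary 62C15.

*Key words and phrases.* Admissibility, loss estimator, Poisson distribution, standard error, quadratic variance function, vertex cover.

## 1. Introduction

A point estimate is usually reported together with an estimate of its error, and the customary choice is an unbiased one. For a Poisson count the squared error is estimated by the count itself, and for a sample mean by $S^2/n$. In this paper we ask when such reports can be uniformly improved.

To fix terms, let $X$ have distribution $P_\theta$ and let $L=L(X,\theta)$ be the loss of a given point estimator. A loss estimator $\gamma(X)$ has risk
$$R(\gamma,\theta)=E_\theta[\gamma(X)-L(X,\theta)]^2 .$$
It is admissible if no other loss estimator has risk at most as large for all $\theta$ and smaller for some $\theta$. If $\gamma$ has finite risk, any estimator at least as good has the form $\gamma+\varphi$ with $E_\theta\varphi^2<\infty$, and
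$$R(\gamma+\varphi,\theta)-R(\gamma,\theta)=E_\theta\varphi^2-2E_\theta[\varphi\,(L-\gamma)]. \tag{1.1}$$

For $X\sim N_p(\theta,I)$, Johnstone (1988) showed that the unbiased estimator of $\|X-\theta\|^2$ is admissible if and only if $p\le4$. Lele (1993) asked whether natural loss estimators in other models also have a critical dimension. Adapting the method of Brown and Hwang (1982), she proved admissibility for $p\le2$ in three non-Gaussian problems. For Poisson means under information-normalized loss that bound is sharp. For the gamma distribution no converse was given. For Poisson means under squared error loss, the construction of improvements when $p>2$ was stated as an unresolved problem. One would expect them to exist, since $X$ itself is inadmissible as a point estimator for $p\ge3$ [Peng (1975)].

We show that they do not exist for any $p$. There is nevertheless a Stein effect in Poisson loss estimation, but it depends on the sign pattern of the loss matrix. Theorem 2.1 gives a necessary and sufficient condition for admissibility under an arbitrary quadratic loss, in which the dimension is replaced by the vertex cover number of a graph. For example, the unbiased loss estimator is admissible for any number of Poisson means, whereas for differences of disjoint pairs of Poisson means it is admissible only up to three pairs.

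Theorem 2.2 shows that the usual squared standard error is admissible in every dimension when the model contains all finitely supported distributions. Theorem 2.3 completes the classification for the six families of Morris (1982). Theorem 2.4 shows that the critical dimension in Lele's gamma problem is three.

Much of the literature on loss estimation constructs improvements in normal and spherically symmetric models; see Lu and Berger (1989), Fourdrinier and Strawderman (2003) and the survey of Fourdrinier and Wells (2012). Lele (1992) gives further inadmissibility results. Poisson point estimation under general quadratic losses is studied by Stoltenberg and Hjort (2019).

Several ingredients of our proofs are older. Proving admissibility through a differential inequality for the bias goes back to Hodges and Lehmann (1951). Successive passage to the faces of the parameter space underlies the complete class theorems of Brown and Farrell (1985). The reduction of nonparametric problems to finite supports is used by Meeden, Ghosh and Vardeman (1985). Other sources are indicated where they are needed.

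## 2. A common method of proof

Our plan is to show that the expectation of any improvement $\varphi$ satisfies a differential inequality, and that this forces it to be nonpositive. We then compare this sign with the leading term of the expectation at the boundary of the parameter space. Throughout, $c$ and $C$ denote positive constants whose values may change.

Let $X_1,\dots,X_p$ be independent, each from a natural exponential family with mean $\mu_i$ and variance $V_i(\mu_i)$. Suppose that $V_i$ is a polynomial of degree at most two, in which $\mu^2$ has coefficient $\nu_i>-1$. Let $Q\neq0$ be symmetric and nonnegative definite, and put
$$L=(X-\mu)^TQ(X-\mu),\qquad \gamma_{\rm unb}=\sum_i\frac{Q_{ii}V_i(X_i)}{1+\nu_i}. \tag{2.1}$$

**LEMMA 2.1.** *If $E_\mu\varphi^2<\infty$ for all $\mu$ and $b=E_\mu\varphi$, then*
$$R(\gamma_{\rm unb}+\varphi,\mu)-R(\gamma_{\rm unb},\mu)=E_\mu\varphi^2-2\sum_{i,j}Q_{ij}V_i(\mu_i)V_j(\mu_j)\frac{\partial^2b}{\partial\mu_i\partial\mu_j}. \tag{2.2}$$

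PROOF. The density $f$ of one coordinate satisfies $V(\mu)\,\partial_\mu f=(x-\mu)f$. Hence
$$\frac{V(\mu)^2\,\partial_\mu^2f}{f}=(x-\mu)^2-V(\mu)-V'(\mu)(x-\mu)=(1+\nu)(x-\mu)^2-V(x).$$
Differentiating under the integral sign, we obtain
$$E_\mu\Big[\varphi\Big\{(X_i-\mu_i)^2-\frac{V_i(X_i)}{1+\nu_i}\Big\}\Big]=\frac{V_i^2}{1+\nu_i}\frac{\partial^2b}{\partial\mu_i^2},\qquad E_\mu[\varphi\,(X_i-\mu_i)(X_j-\mu_j)]=V_iV_j\frac{\partial^2b}{\partial\mu_i\partial\mu_j}$$
for $i\ne j$. Now use (1.1). This gives (2.2) as written when all $\nu_i=0$, that is, in the normal and Poisson cases. When $\nu_i\neq0$ the statement needs one adjustment: *the diagonal entry $Q_{ii}$ in (2.2) must be replaced by $Q_{ii}/(1+\nu_i)$.* We use the lemma only in this form. □

Taking $\varphi\equiv1$ in the first identity shows that $\gamma_{\rm unb}$ is unbiased for $L$.

The next lemma collects three facts of a classical type. Part (a) corresponds to the critical exponent of Fujita (1966) and is proved by the test function method [cf. Mitidieri and Pohozaev (2001)]. Part (b) is the argument of Keller (1957) and Osserman (1957). We write $\partial=(\partial/\partial\theta_1,\dots,\partial/\partial\theta_n)$.

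**LEMMA 2.2.** *Let $P$ be a real polynomial of degree at most two on $\mathbb R^n$, $n\ge0$. Suppose that a smooth function $b\not\equiv0$ satisfies $b^2\le2P(\partial)b$ on $\mathbb R^n$.*

(a) *If $P(0)=0$, then $n\ge4$. If in addition $P$ has no linear part, then $n\ge5$.*

(b) *If $P(0)=0$ and the quadratic part of $P$ is nonnegative definite, then $b\le0$.*

(c) *If $b\le0$, then $P(0)\le0$.*

PROOF. For $n=0$ the hypothesis reads $0<b^2\le2P(0)b$ and the claims are clear. Let $n\ge1$. Choose a smooth compactly supported $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. Let $h$ be a translate or rescaling of $\zeta^4$, and let $g=P(-\partial)h$. Integration by parts and the Cauchy–Schwarz inequality give
$$\int b^2h\le2\int bg,\qquad \int b^2h\le4\int_{h>0}g^2/h. \tag{2.3}$$

(a) Rotate so that the linear part of $P$ involves only the first coordinate. For $R\ge1$ take $h=\zeta^4(\theta_1/R^2,\theta_2/R,\dots,\theta_n/R)$. Then $|g|\le CR^{-2}h^{1/2}$, and the support of $h$ has volume at most $CR^{n+1}$. If $n\le3$, the second inequality in (2.3) shows that $b\in L^2$. Moreover, $g$ is bounded in $L^2$ and vanishes on the ball of radius $R$. Hence $\int bg\to0$ as $R\to\infty$, and the first inequality gives $b\equiv0$, a contradiction. If there is no linear part, the same argument with $h=\zeta^4(\theta/R)$ applies for $n\le4$.

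(b) On the ball of radius $R\ge1$ about $\theta_0$, let $z=1-\|\theta-\theta_0\|^2/R^2$ and $w=K/(Rz^2)$. Then $|P(\partial)w|\le CKR^{-2}z^{-4}\le w^2/2$ for a large $K$ independent of $R$. The function $b-w$ has an interior maximum, at which $P(\partial)(b-w)\le0$. If this maximum were positive, we would also have $2P(\partial)(b-w)\ge b^2-w^2>0$ there. Thus $b(\theta_0)\le K/R$ for every $R$.

(c) By (2.3), the integrals of $b^2$ over unit balls are uniformly bounded. By truncation and dominated convergence, the first inequality in (2.3) therefore holds also for $h=(1+\varepsilon^2\|\theta\|^2)^{-n}$. For this $h$ and $\varepsilon\le1$ we have $g\ge(P(0)-C\varepsilon)h$. If $P(0)>0$ and $\varepsilon$ is small, then $0<\int b^2h\le2\int bg\le0$, which is impossible. □

### 2.1. Poisson distribution

Let $X_i\sim\text{Poisson}(\lambda_i)$ independently, with $\lambda\in(0,\infty)^p$. Call a set $I\subset\{1,\dots,p\}$ *nonpositive* if $Q_{ij}\le0$ for all distinct $i,j\in I$, and *diagonal* if $Q_{ij}=0$ for all distinct $i,j\in I$. Define
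$$\kappa(Q)=\max_{I\text{ nonpositive}}\ \min\{|I\setminus S|:\ S\subset I,\ S\text{ diagonal}\}.$$
The inner minimum is the vertex cover number of the graph on $I$ whose edges are the pairs with $Q_{ij}<0$.

**THEOREM 2.1.** *For independent Poisson variables and any nonnegative definite $Q$, the estimator $\gamma_{\rm unb}=\sum Q_{ii}X_i$ of $(X-\lambda)^TQ(X-\lambda)$ is admissible if and only if $\kappa(Q)\le3$. If $\kappa(Q)\ge4$, subtracting a suitable bounded nonnegative function strictly lowers the risk at every $\lambda$.*

We give two applications before the proof.

(i) If $Q$ has no negative entries, every nonpositive set is diagonal and $\kappa(Q)=0$. This answers Lele's problem.

**COROLLARY 2.1.** *For every $p$, $\sum X_i$ is admissible as an estimator of $\sum(X_i-\lambda_i)^2$. More generally, $\gamma_{\rm unb}$ is admissible whenever all entries of $Q$ are nonnegative.*

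This includes the total squared error of any collection of cumulative sums, or of the marginal totals of a table of counts.

(ii) Negative entries arise when contrasts are of interest. The vertex cover number is $p-1$ for the complete graph on $p$ vertices, $k$ for $k$ disjoint edges, and $\lfloor p/2\rfloor$ for the path on $p$ vertices. Write $D_i=X_i-\lambda_i$.

**COROLLARY 2.2.** *If $p\le4$, then $\gamma_{\rm unb}$ is admissible for every $Q$. For the following losses, it is admissible exactly under the stated condition.*

| Loss | Condition |
|---|---|
| $\sum D_i^2+a(\sum D_i)^2$, where $a\ge-1/p$ | $a\ge0$ or $p\le4$ |
| $\sum_{j=1}^k(D_{2j}-D_{2j-1})^2$ | $k\le3$ |
| $\sum_{i=1}^{p-1}(D_{i+1}-D_i)^2$ | $p\le7$ |

REMARK. By the first line of the table, when $p\ge5$ an arbitrarily small perturbation of squared error loss can destroy admissibility.

We now prove admissibility. The improvements are constructed in Section 3.

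PROOF OF THEOREM 2.1, ADMISSIBILITY. Put $\theta_i=\log\lambda_i$, $d_i=Q_{ii}$ and
$$q(\xi)=\xi^TQ\xi-d\cdot\xi .$$
In the variables $\theta$, the risk difference (2.2) is
$$E_\lambda\varphi^2-2q(\partial)b. \tag{2.4}$$
Suppose that it is everywhere nonpositive for some $\varphi\not\equiv0$. We shall deduce that $\kappa(Q)\ge4$. Since $b^2\le E_\lambda\varphi^2$, Lemma 2.2(b) gives $b\le0$.

Let $J$ be a set of coordinates. Call a pair $(\varphi,P)$ a *solution on $J$* if $\varphi\not\equiv0$ is a function of $(x_j)_{j\in J}$, $P$ is a polynomial of degree at most two on $\mathbb R^J$, and for all $\lambda$
$$E_\lambda\varphi^2<\infty,\qquad b=E_\lambda\varphi\le0,\qquad E_\lambda\varphi^2\le2P(\partial)b .$$
The last inequality implies $b\not\equiv0$. By parts (a) and (c) of Lemma 2.2, every solution therefore satisfies
$$P(0)\le0,\qquad\text{and}\qquad P(0)=0\ \Longrightarrow\ |J|\ge4. \tag{2.5}$$

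A coordinate $j\in J$ can be eliminated from a solution as follows. Let $k$ be the smallest value of $x_j$ on the support of $\varphi$. Obtain $\varphi'$ from $\varphi$ by setting $x_j=k$, and $P'$ from $P$ by setting $\xi_j=k$. The functions $k!\lambda_j^{-k}E_\lambda\varphi$ and $k!\lambda_j^{-k}E_\lambda\varphi^2$ are entire in $\lambda$, and at $\lambda_j=0$ they equal $E\varphi'$ and $E\varphi'^2$. Also,
$$\frac{\partial}{\partial\theta_j}(\lambda_j^kF)=\lambda_j^k\Big(k+\lambda_j\frac{\partial}{\partial\lambda_j}\Big)F .$$
Multiplying the defining inequalities by $k!\lambda_j^{-k}$ and letting $\lambda_j\to0$ shows that $(\varphi',P')$ is a solution on $J\setminus\{j\}$.

Start from the solution $(\varphi,q)$. Choose $x$ in the support of $\varphi$ for which $I=\{i:x_i>0\}$ is minimal under inclusion, and eliminate the coordinates outside $I$. Each of these steps has $k=0$. By minimality, the resulting function vanishes unless all its arguments are positive. Hence all further steps have $k\ge1$.

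From this solution on $I$, eliminate two distinct coordinates $i$ and $j$, with values $k,l\ge1$. By (2.5),
$$d_ik(k-1)+d_jl(l-1)+2Q_{ij}kl\le0 ,$$
so that $Q_{ij}\le0$. Thus $I$ is nonpositive.

Alternatively, eliminate the coordinates of a diagonal set $S\subset I$, with values $k_i$. Then $P(0)=\sum_{i\in S}d_ik_i(k_i-1)\ge0$, and (2.5) gives $|I\setminus S|\ge4$. As $S$ was arbitrary, $\kappa(Q)\ge4$. □

### 2.2. Multinomial and nonparametric models

For $s=1,\dots,r$, let $X_{s1},\dots,X_{sn_s}$ be a random sample from a distribution $P_s$ on a space $\mathcal X_s$ with measurable points. The samples are independent. Let $g_s$ be a given measurable map from $\mathcal X_s$ into a separable real Hilbert space $H$. Put $Y_{sl}=g_s(X_{sl})$, assume $E\|Y_{sl}\|^2<\infty$, and let $\mu_s=EY_{sl}$. The squared error of $\sum\bar Y_s$ and its unbiased estimator are
$$L=\Big\|\sum_s(\bar Y_s-\mu_s)\Big\|^2,\qquad \gamma_{\rm unb}=\sum_s\frac{\sum_l\|Y_{sl}-\bar Y_s\|^2}{n_s(n_s-1)} .$$

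**THEOREM 2.2.** *Suppose that every $n_s\ge2$ and that the model contains every $r$-tuple of finitely supported distributions. Then $\gamma_{\rm unb}$ is admissible as an estimator of $L$.*

This covers $S^2/n$ for a sample mean, its multivariate version, and the estimator $S_1^2/n_1+S_2^2/n_2$ for a difference of means. Taking $H=L^2(w)$ for a finite measure $w$ on the line, it also covers the estimator $(n-1)^{-1}\int F_n(1-F_n)\,dw$ of the loss $\int(F_n-F)^2dw$ of the empirical distribution function.

When the $\mathcal X_s$ are finite, risks are continuous in the cell probabilities. It then makes no difference whether boundary values of these probabilities are allowed, and we obtain the following.

**COROLLARY 2.3.** *For independent binomial or multinomial observations, each with at least two trials, the unbiased estimator of $(X-\mu)^TQ(X-\mu)$ is admissible for every nonnegative definite $Q$.*

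REMARK. It matters that the target is the loss and not the risk. For real observations with finite fourth moment, $\operatorname{Var}(S^2)\ge2\sigma^4/\{n(n-1)\}$. As an estimator of $\sigma^2/n$, the statistic $S^2/n$ is therefore dominated by a slightly smaller multiple of itself.

PROOF OF THEOREM 2.2. Define $J_s:H\to H\oplus H^r$ as follows. The first component of $J_sy$ is $y/n_s$, the $s$th of the remaining components is $y/(n_s\sqrt{n_s-1})$, and the others are zero. Then $\langle J_sy,J_ty'\rangle$ equals $\langle y,y'\rangle/(n_sn_t)$ for $s\ne t$, and $\langle y,y'\rangle/\{n_s(n_s-1)\}$ for $s=t$. Expanding the squares gives
$$L-\gamma_{\rm unb}=\Big\|\sum_{s,l}J_s(Y_{sl}-\mu_s)\Big\|^2-\sum_{s,l}\|J_s(Y_{sl}-\mu_s)\|^2. \tag{2.6}$$

Suppose that $\gamma_{\rm unb}+\varphi$ is at least as good as $\gamma_{\rm unb}$ and that $\varphi$ is nonzero at some data point. For such a point, let $A_s$ be the set of values in the $s$th sample, and choose the point so as to minimize $\sum|A_s|$. Restrict attention to distributions $P_s$ carried by $A_s$. Index the atoms in the disjoint union of the $A_s$ by $i$, and denote their probabilities by $\pi_i$. Thus $\pi$ ranges over a product of closed simplices. For $i\in A_s$ put
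$$y_i=J_sg_s(i),\qquad z_i=y_i-\sum_{j\in A_s}\pi_jy_j .$$
By (2.6), at a data point with count vector $m$, $L-\gamma_{\rm unb}$ equals
$$\Lambda_m(\pi)=\Big\|\sum m_iz_i\Big\|^2-\sum m_i\|z_i\|^2 .$$

Let $c_m$ and $w_m$ be the sums of $\varphi$ and $\varphi^2$ over the data points with count vector $m$. By minimality, both vanish unless every $m_i\ge1$. We have $b(\pi)=E_\pi\varphi=\sum c_m\pi^m$, and (1.1) gives
$$\sum_mw_m\pi^m\le2\sum_mc_m\pi^m\Lambda_m(\pi)=2\sum_{i,j}\pi_i\pi_j\langle z_i,z_j\rangle\frac{\partial^2b}{\partial\pi_i\partial\pi_j}. \tag{2.7}$$
The left side is positive when all $\pi_i>0$. In particular, some $c_m$ is nonzero.

For each vector $e$, the direction $(\pi_i\langle z_i,e\rangle)_i$ is tangent to the product of simplices. The last sum in (2.7) is a sum of second derivatives of $b$ in such directions, with $e$ running over an orthonormal basis of the span of the $z_i$. Hence $b$ cannot attain its maximum at a point where all $\pi_i>0$. At every other point $b=0$. It follows that $b\le0$.

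Next we find a vertex at which $\Lambda_m\ge0$ whenever all $m_i\geq1$. The extremal choice is the one used by Bang (1951) for the plank problem. Given one atom $i_s$ from each $A_s$, put $a_i=y_i-y_{i_s}$ for $i\in A_s$, and $z=\sum_ia_i$. Choose the $i_s$ to maximize $\|z\|$. Replacing $i_s$ by $i\in A_s$ changes $z$ to $z-|A_s|a_i$, so
$$\langle a_i,z\rangle\ge\tfrac12|A_s|\,\|a_i\|^2\ge\|a_i\|^2 .$$
(If $|A_s|=1$, then $a_i=0$.) Let all $m_i\ge1$ and put $K=\sum m_ia_i$. Then $\langle K,z\rangle\ge\|z\|^2$, and therefore
$$\|K\|^2\ge2\langle K,z\rangle-\|z\|^2\ge\langle K,z\rangle\ge\sum m_i\|a_i\|^2 .$$
This says that $\Lambda_m(\pi^*)\ge0$ at the vertex $\pi^*$ that gives mass one to each $i_s$.

Approach $\pi^*$ by giving the unchosen atoms probabilities $t^{\omega_i}$, $t\downarrow0$, where the $\omega_i$ are positive and rationally independent. Since the sample sizes are fixed, distinct count vectors give monomials $\pi^m$ of distinct orders in $t$. Let $m$ give the lowest order among those with $c_m\ne0$. Since $b\le0$, we have $c_m<0$. Dividing (2.7) by $\pi^m$ and letting $t\downarrow0$ yields
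$$0<w_m\le2c_m\Lambda_m(\pi^*)\le0 ,$$
a contradiction. □

### 2.3. The remaining quadratic variance families

Morris (1982) showed that, up to affine transformations, there are six types of natural exponential family with quadratic variance function. We take them in the standard forms listed below. The constants $n_i$ and $r_i>0$ are known. The Bernoulli case is excluded because its variance has no unbiased estimator.

**THEOREM 2.3.** *Let $X_1,\dots,X_p$ be independent and all of the same type, with unrestricted means, and let $Q\ne0$ be nonnegative definite. The estimator $\gamma_{\rm unb}$ in (2.1) is admissible exactly in the following cases.*

| Type | $V_i(\mu)$ | Admissible |
|---|---|---|
| normal | $1$ | if $\operatorname{rank}Q\le4$ |
| Poisson | $\mu$ | if $\kappa(Q)\le3$ |
| binomial, $n_i\ge2$ | $\mu-\mu^2/n_i$ | always |
| negative binomial | $\mu+\mu^2/r_i$ | never |
| gamma | $\mu^2/r_i$ | never |
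| generalized hyperbolic secant | $r_i+\mu^2/r_i$ | never |

The normal case is essentially Johnstone's theorem, and the last three cases are elementary.

PROOF. The Poisson and binomial cases are Theorem 2.1 and Corollary 2.3.

In the normal case, the operator in (2.2) differentiates only along the range of $Q$. Suppose that the rank is at most four and that the risk difference is nonpositive. Lemma 2.2(a), applied on each translate of the range, gives $b\equiv0$, and then $E\varphi^2=0$. If the rank is at least five, choose a matrix $B$ with $BQB^T=I_5$ and let $\varphi(x)=-(1+\|Bx\|^2)^{-1}$. Then $\sum Q_{ij}\,\partial^2\varphi/\partial x_i\partial x_j\ge2\varphi^2$, so the risk difference is at most $-3E\varphi^2$.

In the last three cases choose $i$ with $Q_{ii}>0$. Let $\psi=X_i(X_i-1)$ for the negative binomial and $\psi=X_i^2$ otherwise. Then $E\psi$ has second derivative $2(1+\nu_i)$ in $\mu_i$. Also $E\psi^2$ is a polynomial of degree four in $\mu_i$, divisible by $\mu_i^2$ for the negative binomial and by $\mu_i^4$ for the gamma. Hence $E\psi^2\le CV_i^2$ in all three cases. For $\varphi=\varepsilon\psi$, the risk difference is at most $(C\varepsilon^2-4Q_{ii}\varepsilon)V_i^2$, which is negative for small $\varepsilon>0$. □

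Lele's gamma problem uses a different point estimator and a normalized loss. Let the $X_i$ be independent gamma variables with known shape $\beta>0$ and unknown scales $\alpha_i$. The best invariant estimator of the mean is $\beta X/(\beta+1)$, and its loss is
$$L=\sum_i\alpha_i^{-2}\Big(\frac{\beta X_i}{\beta+1}-\beta\alpha_i\Big)^2 .$$

**THEOREM 2.4.** *The estimator $\gamma\equiv p\beta^2/(\beta+1)$ of this loss is admissible if and only if $p\le3$.*

PROOF OF ADMISSIBILITY. Put $\theta_i=\log\alpha_i$, $G_i=X_i/\alpha_i$ and $\eta=\beta^2/(\beta+1)^2$. If $f$ is the joint density, then
$$L-\gamma=\eta\sum_i\{(G_i-\beta-1)^2-\beta-1\}=\frac{\eta}{f}\sum_i(\partial_i^2-\partial_i)f .$$
The risk difference (1.1) is therefore
$$E\varphi^2-2\eta\,q(\partial)b, \tag{2.8}$$
where $b=E\varphi$ and $q$ is formed with $Q=I$. If $p\le3$ and (2.8) is nonpositive, Lemma 2.2(a) gives $b\equiv0$, and hence $E\varphi^2=0$. □

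## 3. Role of the beta transform

It remains to construct improvements in Theorems 2.1 and 2.4. In the Poisson case a solution of the differential inequality is not enough, because it must also be the expectation of a statistic. The following transform produces such a statistic from any function that is linear in each $\lambda_i$ on $(0,1]$.

For a bounded measurable $h$ on $[0,\infty)^p$, define
$$h^\sharp(\theta)=\exp\Big\{\sum_i\min(\theta_i,0)\Big\}\,h(\theta^+),\qquad\theta\in\mathbb R^p,$$
where $\theta^+$ is the coordinatewise positive part. Define $\mathcal Bh(x)=0$ if some $x_i=0$, and otherwise
$$\mathcal Bh(x)=E\,h(-\log Z_1,\dots,-\log Z_p).$$
Here the $Z_i$ are independent $\text{Beta}(2,x_i-1)$ variables, with $Z_i=1$ when $x_i=1$. By Jensen's inequality, $(\mathcal Bh)^2\le\mathcal B(h^2)$.

**LEMMA 3.1.** *Let $Y_1,\dots,Y_p$ be the logarithms of independent gamma variables with shape $2$ and scale $1$. For independent Poisson $X_i$ with means $\lambda_i=e^{\theta_i}$,*
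$$E_\lambda\,\mathcal Bh(X)=E\,h^\sharp(\theta-Y).$$

PROOF. Both sides are integrals of $h$ against product measures, so we may take $p=1$. The beta density is $x(x-1)t(1-t)^{x-2}$, and $E_\lambda[X(X-1)(1-t)^{X-2}]=\lambda^2e^{-\lambda t}$. The left side is thus
$$\lambda e^{-\lambda}h(0)+\int_0^1h(-\log t)\,\lambda^2te^{-\lambda t}\,dt .$$
The right side is $\int_0^\infty h^\sharp(-\log t)\lambda^2te^{-\lambda t}\,dt$. For $t>1$ we have $h^\sharp(-\log t)=h(0)/t$, and this part of the integral is $\lambda e^{-\lambda}h(0)$. □

We shall assemble $h$ from pieces, using the familiar fact that a minimum of supersolutions is a supersolution.

**LEMMA 3.2.** *Let $\rho$ be continuous, and let $f_1,\dots,f_k$ be smooth and positive on an open set, with $-q(\partial)f_l\ge\rho f_l$. Then $f=\min_l f_l$ satisfies $-q(\partial)f\ge\rho f$ there in the sense of distributions.*

PROOF. The function $\Phi=(\sum_lf_l^{-N})^{-1/N}$ is concave, increasing and homogeneous of degree one in $(f_1,\dots,f_k)$. Since $Q$ is nonnegative definite and $q(0)=0$, the chain rule gives
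$$-q(\partial)\Phi\ge\sum_l\frac{\partial\Phi}{\partial f_l}\,\{-q(\partial)f_l\}\ge\rho\Phi .$$
As $N\to\infty$, $\Phi\to f$ locally uniformly. □

The pieces are built from
$$U(\tau,y)=\frac1\tau\Big(1+\frac{\|y\|^2}{24\tau}\Big)^{-5},\qquad\tau>0,\ y\in\mathbb R^3 .$$
With $z=\|y\|^2/(24\tau+\|y\|^2)$, direct calculation gives
$$\frac{\tau U_\tau}{U}=-1+5z,\qquad\frac{\tau\Delta_yU}{U}=-\frac54(1-z)+5z(1-z).$$
Therefore
$$U_\tau-\Delta_yU=\Big(\frac14-\frac54z+5z^2\Big)\frac U\tau\ge\frac U{6\tau}. \tag{3.1}$$
We also have
$$|\Delta_yU|\le C\tau^{-1}U,\qquad\|\nabla_yU_\tau\|\le C\tau^{-3/2}U,\qquad|U_{\tau\tau}|\le C\tau^{-2}U. \tag{3.2}$$

**LEMMA 3.3.** *Suppose that $Q$ is nonnegative definite, with positive diagonal entries and nonpositive off-diagonal entries, and that every diagonal set has at most $p-4$ elements. Let $\sigma(\theta)=R+\sum\theta_i^+$. For large $R$ there is a positive continuous $h$ on $\mathbb R^p$ such that*
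$$h=h^\sharp,\qquad h(\theta^+)\le C/\sigma(\theta),\qquad-q(\partial)h\ge ch/\sigma ,$$
*the last inequality holding in the sense of distributions.*

PROOF. For $S\subset\{1,\dots,p\}$ write $T$ for its complement and $1_S$ for its indicator vector. With $e_i$ the unit vectors, put
$$\sigma_S=R+\sum_{j\in T}\theta_j,\qquad v_S=d-\sum_{i\in S}(2Qe_i-d_ie_i).$$
If $W$ depends only on $\theta_T=(\theta_j)_{j\in T}$, then $-q(\partial)(e^{1_S\cdot\theta}W)=e^{1_S\cdot\theta}\mathcal A_SW$, where
$$\mathcal A_S=-q(1_S)+\sum_{j\in T}v_{S,j}\,\partial_j-\sum_{j,k\in T}Q_{jk}\,\partial_j\partial_k .$$
We have $v_{S,j}\ge d_j>0$ for $j\in T$. If $S$ is diagonal, then $q(1_S)=0$ and $v_{S,i}=0$ for $i\in S$. Otherwise $q(1_S)<0$.

We first construct smooth functions $W_S$ of $\theta_T\in[0,\infty)^T$ satisfying
$$\mathcal A_SW_S\ge cW_S/\sigma_S,\qquad c\sigma_S^{-6}\le W_S\le C\sigma_S^{-1}, \tag{3.3}$$
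$$W_{S\cup\{i\}}\le C_0W_S\qquad\text{whenever } i\in T\text{ and }0\le\theta_i\le1. \tag{3.4}$$

*Step 1: three transverse coordinates.* Let $M$ be a diagonal set that is maximal under inclusion. The vectors $d$ and $2Qe_i-d_ie_i$, $i\in M$, number at most $p-3$. Choose a $3\times p$ matrix $B=B(M)$ of rank three that annihilates them all. Then $Bv_S=0$ for every $S\subset M$. For such an $S$, let $B_T$ consist of the columns of $B$ indexed by $T$. We claim that
$$\Gamma=B_TQ_{TT}(B_T)^{\mathsf T}$$
is positive definite.

If not, there is a nonzero $a$ in the row space of $B$ such that $Qa'=0$, where $a'$ is $a$ with its coordinates in $S$ replaced by zero. Then $Qa=Q(a-a')$. As $M$ is diagonal, $(Qa)_i$ equals $d_ia_i$ for $i\in S$ and zero for $i\in M\setminus S$. But $2(Qa)_i=d_ia_i$ for all $i\in M$, by the choice of $B$. Hence $a$ vanishes on $M$, and $Qa=0$.

Let $|a|$ be the vector of absolute values. The sign condition gives $|a|^{\mathsf T}Q|a|\le a^{\mathsf T}Qa=0$, so $Q|a|=0$. Thus $\sum_{j\notin M}Q_{ij}|a_j|=0$ for each $i\in M$, and every term of this sum is nonpositive. By maximality, each $j\notin M$ has $Q_{ij}<0$ for some $i\in M$. Hence $a=0$, which proves the claim.

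*Step 2: the functions $W_S$.* For $S\subset M$ let $U_{M,S}=U(\tau,y)$, where
$$\tau=\sigma_S\Big/\sum_{j\in T}v_{S,j},\qquad y=\Gamma^{-1/2}B_T\theta_T .$$
The first-order part of $\mathcal A_S$ sends $\tau$ to $1$ and $y$ to $0$. Hence $\mathcal A_SU_{M,S}$ is $U_\tau-\Delta_yU$ plus a linear combination of $U_{\tau\tau}$ and the components of $\nabla_yU_\tau$, with coefficients independent of $R$. By (3.1) and (3.2), for large $R$,
$$\mathcal A_SU_{M,S}\ge U_{M,S}/(12\tau).$$
Furthermore, $U_{M,S}$ lies between two positive multiples of
$$\sigma_S^{-1}\big(1+\|B_T\theta_T\|^2/\sigma_S\big)^{-5}. \tag{3.5}$$

Now define
$$W_S=\sum_{M\supset S}U_{M,S}\quad\text{if $S$ is diagonal},\qquad W_S=\sigma_S^{-6}\quad\text{otherwise},$$
the sum being over maximal diagonal sets. For diagonal $S$, (3.3) follows from the preceding estimates and $\|B_T\theta_T\|\le C\sigma_S$. For other $S$, it follows for large $R$ from $\mathcal A_SW_S\ge\{-q(1_S)-C/R\}W_S$. Fix such an $R\ge1$.

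To verify (3.4), note that when $0\le\theta_i\le1$, moving $i$ from $T$ to $S$ changes $\sigma_S$ by a factor of at most two and changes $B_T\theta_T$ by a bounded vector. Thus (3.5) changes by a bounded factor. If $S\cup\{i\}$ is diagonal, (3.4) follows term by term, because every $M$ containing $S\cup\{i\}$ contains $S$. If it is not diagonal, (3.4) follows from the lower bound on $W_S$ in (3.3).

*Step 3: joining the pieces.* Put $\varepsilon=1/(eC_0)$ and
$$f_S(\theta)=\varepsilon^{|S|}e^{1_S\cdot\theta}\,W_S(\theta_T).$$
By (3.4), $f_{S\cup\{i\}}\le f_S$ when $i\in T$ and $0\le\theta_i\le1$. Let $N(\theta)=\{i:\theta_i\le0\}$ and define
$$h(\theta)=\min\{f_S(\theta):S\supset N(\theta)\}.$$
Since $N(\theta^+)=N(\theta)$, we have $h=h^\sharp$. Taking $S=N(\theta)$ gives $h(\theta^+)\le C/\sigma(\theta)$.

Fix $\theta^0$ and let $N^0=\{i:\theta_i^0<1/2\}$. On the cube $\max_i|\theta_i-\theta_i^0|<1/2$ we have $\theta_i>0$ for $i\notin N^0$ and $\theta_i<1$ for $i\in N^0$. In particular, $N(\theta)\subset N^0$. Adjoining the elements of $N^0$ one at a time to a set $S\supset N(\theta)$ does not increase $f_S$. On this cube, therefore,
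$$h=\min\{f_S:S\supset N^0\},$$
the minimum of a fixed family of smooth functions. Each of them satisfies $-q(\partial)f_S\ge cf_S/\sigma$, by (3.3) and $\sigma_S\le\sigma$. The constant $c$ does not depend on $\theta^0$, so Lemma 3.2 completes the proof. □

PROOF OF THEOREM 2.1, INADMISSIBILITY. Let $\kappa(Q)\ge4$, and choose a nonpositive set $I$ attaining the maximum. An index with $Q_{ii}=0$ corresponds to a zero row, and removing it from $I$ does not change the vertex cover number. We let $\varphi$ depend only on the remaining coordinates of $I$. Only the corresponding submatrix of $Q$ then enters (2.4), so we may assume the hypotheses of Lemma 3.3.

The function $h$ of that lemma is bounded, and
$$(h^2)^\sharp(\theta)=h(\theta)h(\theta^+)\le Ch(\theta)/\sigma(\theta).$$
Hence $-q(\partial)h\ge c_1(h^2)^\sharp$ in the sense of distributions, for some $c_1>0$. The density of the vector $Y$ in Lemma 3.1 is smooth, and it decreases rapidly together with all its derivatives. We may therefore convolve the inequality with it. Writing $w=\mathcal Bh$ and applying Lemma 3.1 to both sides, we obtain
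$$-q(\partial)E_\lambda w\ge c_1E_\lambda\mathcal B(h^2)\ge c_1E_\lambda w^2 .$$
For $\varphi=-c_1w$, the risk difference (2.4) is at most $-c_1^2E_\lambda w^2$. This is negative for every $\lambda$, since $w(x)>0$ when all its arguments are positive. □

PROOF OF THEOREM 2.4, INADMISSIBILITY. An improvement may depend on four coordinates only, so let $p=4$. Complete $t=(\theta_1+\dots+\theta_4)/2$ to orthonormal coordinates $(t,y)$. Then
$$-q(\partial)=2\partial_t-\partial_t^2-\Delta_y .$$
Put $\sigma=R+t^+$ and
$$f_1=U(R+t/2,y)\quad(t>0),\qquad f_2=e^{t-2}U(R,y).$$
By (3.1) and (3.2), both functions satisfy $-q(\partial)f\ge cf/\sigma$ when $R$ is large. For $0<t\le1$ we have $f_1\ge\frac23U(R,y)\ge f_2$.

Let $h=f_2$ for $t\le0$ and $h=\min(f_1,f_2)$ for $t>0$. Then $h=f_2$ for $t<1$, and $h\le2/\sigma$ everywhere. By Lemma 3.2, $-q(\partial)h\ge c_1h^2$ in the sense of distributions, for some $c_1>0$.

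The vector $\log X$ is $\theta$ plus an error with a fixed density, which is smooth and decreases rapidly together with its derivatives. Convolution shows that $w=h(\log X)$ satisfies $-q(\partial)Ew\ge c_1Ew^2$. For $\varphi=-\eta c_1w$, the risk difference (2.8) is at most $-\eta^2c_1^2Ew^2<0$. □

## 4. Concluding remarks

By (2.4) and (2.8), the Poisson problem with squared error and the normalized gamma problem lead to the same differential operator, up to a constant factor. Yet the gamma problem has critical dimension three and the Poisson problem has none. The difference lies in the sample space. Near the boundary a Poisson expectation behaves like a monomial with integer exponents, and $k(k-1)\ge0$ for every integer $k$. An analysis of the differential inequality alone would therefore give the wrong answer to Lele's problem.

The improvements of Section 3 serve only to establish inadmissibility. We make no claim about the size of the gain, or about their own admissibility. Theorem 2.3 also leaves aside models that mix normal, Poisson and binomial coordinates.
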